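# Limiting spectral distribution of products of arbitrarily many truncated Haar and bi-invariant matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $U_1,\dots,U_k$ be independent $n\times n$ Haar orthogonal or Haar unitary matrices. Let $T_1,\dots,T_k$ be non-random matrices whose ranks are of order $n$ and whose singular value quantiles, up to the least rank, stay away from $0$ and $\infty$. We let $k$ grow with $n$ at any speed. Assuming that the averaged logarithms of the $S$-transforms converge, we find the almost sure joint limit of the rescaled moduli and the arguments of the non-zero eigenvalues of $T_1U_1\cdots T_kU_k$. In the orthogonal case the arguments follow an explicit law depending on $\lim k/n$; when this limit is infinite we assume that the radial law is not a point mass. For products of truncated Haar matrices we also allow arbitrary ratios of dimensions.

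## 1. Introduction and main results

By a *Haar matrix* we mean a uniformly distributed orthogonal matrix (the real case, $\beta=1$) or unitary matrix (the complex case, $\beta=2$). A *truncation* is an upper-left block of a Haar matrix. A random matrix is *bi-invariant* if multiplying it on either side by a fixed orthogonal, respectively unitary, matrix preserves its law.

The eigenvalues of a long product occupy many orders of magnitude, so we use logarithmic polar coordinates. If $X$ has non-zero eigenvalues $\lambda_1,\dots,\lambda_m$, put
$$
\mu_X^{a,\gamma}=\frac1m\sum_{j=1}^m\delta_{\left((\log|\lambda_j|-a)/\gamma,\ \arg\lambda_j\right)} .
$$
This is a measure on $\mathbb R\times(\mathbb R/2\pi\mathbb Z)$. For $a=0$ and $\gamma=1$ it is the usual empirical spectral distribution in these coordinates. Its almost sure weak limit is called the *limiting spectral distribution* (LSD).

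Adhikari and Bose [1] found the LSD of a product of $k$ rectangular truncations of Haar unitary matrices, for fixed $k$ and proportional dimensions; see [2] for the expected distribution. Jiang and Qi [12] allowed $k$ to grow, for square complex truncations, using the determinantal structure of the eigenvalues. They listed the orthogonal case as a problem. The single ring theorem [9, 22] and the recent Brown measure theorems for Gaussian polynomials [5, 10] concern expressions of fixed length.

Products of real truncations have Pfaffian eigenvalues [8, 11], but the weight of the non-real ones is difficult to analyse. The asymptotic results of [17] (truncations, fixed $k$) and [3] (Ginibre factors, $k$ proportional to the dimension) are about the real eigenvalues.

We obtain the whole LSD, in both the real and complex cases, for growing $k$ and general singular values. For $0\le\tau\le\infty$ and $0<\theta<\pi$, let
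$$
p_\tau(\theta)=\frac{\sin\theta}{\pi}\int_0^\infty\frac{\cosh((\pi-2\theta)s)}{\cosh \pi s}\,e^{-\tau(s^2+1/4)}\,ds .
$$
On the circle $(-\pi,\pi]$ define
$$
\kappa_\tau=p_\tau(|\theta|)\,d\theta+\tfrac12\operatorname{erf}(\sqrt\tau/2)\,(\delta_0+\delta_\pi).
$$
This is a probability measure, since
$$2\int_0^\pi p_\tau\,d\theta=\frac1\pi\int_0^\infty \frac{e^{-\tau(s^2+1/4)}}{s^2+1/4}\,ds=1-\operatorname{erf}(\sqrt\tau/2).$$
The law $\kappa_0$ is uniform, and $\kappa_\infty=\frac12(\delta_0+\delta_\pi)$. For $L\in C^1(0,1)$ and $c\in[0,\infty]$, put
$$
\mu_{L,c}=\int_0^1\delta_{L(x)}\otimes\kappa_{c|L'(x)|}\,dx .
$$

All data below may depend on $n$, and limits are taken as $n\to\infty$. Singular values are written $s_1\ge s_2\ge\cdots$.

**Theorem 1.** *Let $T_1,\dots,T_k$ be non-random $n\times n$ matrices and $U_1,\dots,U_k$ independent Haar matrices, all real or all complex. Put $X=T_1U_1\cdots T_kU_k$ and $m=\min_i\operatorname{rank}T_i$. Let $S_i$ be the $S$-transform of the spectral measure of $T_i^*T_i$. Suppose that $n/m$ is bounded and that, for every $0<x<1$,*
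$$
\limsup_{n}\max_{i}\big|\log s_{\lceil xm\rceil}(T_i)\big|<\infty,
\qquad
-\frac1{2k}\sum_{i=1}^k\log S_i(-xm/n)\to L(x). \tag{1}
$$
*Then $L\in C^1(0,1)$, and almost surely $X$ has $m$ non-zero eigenvalues and the following hold.*

*(a) In the complex case, $\mu_X^{0,k}\to\mu_{L,0}$.*

*(b) In the real case, $\mu_X^{0,k}\to\mu_{L,c}$, provided that $k/m\to c\in[0,\infty]$ and that $L$ is not constant if $c=\infty$.*

To recover the theorem of [1], fix $k$ and let $T_i$ be the coordinate projection of rank $n_i$, where $n_1=m$ and $n/n_i\to\alpha_i$. Then $c=0$ and
$$e^{-2kL(x)}=\prod_{i=1}^k\frac{\alpha_i(\alpha_1-x)}{\alpha_1-\alpha_ix},$$
which is the formula obtained there.

For truncations the dimensions need not be comparable.

**Theorem 2.** *Let $A_1,\dots,A_k$ be independent, where $A_i$ is the $n_i\times n_{i+1}$ truncation of an $N_i\times N_i$ Haar matrix and $n_1=n_{k+1}=m=\min_i n_i$. Here $n$ only labels the sequence, and we assume $n=O(m)$; one may take $n=m$. Put $X=A_1\cdots A_k$ and*
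$$
\Lambda(x)=\frac12\sum_{i=1}^k\log\frac{n_i-xm}{N_i-xm}.
$$
*Suppose that $a=a_n$ and $\gamma=\gamma_n\ge1$ satisfy $(\Lambda(x)-a)/\gamma\to L(x)\in\mathbb R$ for $0<x<1$. Then $L\in C^1(0,1)$, and almost surely the following hold.*

*(a) In the complex case, $\mu_X^{a,\gamma}\to\mu_{L,0}$.*

*(b) In the real case, $\mu_X^{a,\gamma}\to\mu_{L,c}$, provided that $\gamma/m\to c\in[0,\infty]$ and that $L$ is not constant if $c=\infty$.*

With $a=\Lambda(0)$ and $\gamma=\max(1,|\Lambda'(0)|)$, every such sequence of dimensions has a subsequence satisfying these hypotheses. Thus part (b) settles the orthogonal case of the problem in [12]. Part (a), for square blocks, is essentially their theorem. We do not treat the symplectic case.

**Corollary 3.** *Let $X$ be a product of $k$ independent $m\times m$ truncations of $n\times n$ Haar orthogonal matrices, where $n/m\to\alpha\in(1,\infty)$ and $k/m\to c\in[0,\infty]$. Almost surely, the empirical law of $(|\lambda_j|^{2/k},\arg\lambda_j)$ converges to the law of*
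$$\Big(\frac{U}{\alpha-1+U},\ \Theta\Big).$$
*Here $U$ is uniform on $[0,1]$ and, given $U$, the angle $\Theta$ has law $\kappa_\tau$ with $\tau=\dfrac{c(\alpha-1)}{2U(\alpha-1+U)}$.*

In this setting the limit is rotationally invariant exactly when $k=o(m)$. If only one row and one column are removed and $k\ge m$, Theorem 2 applies with $a=0$, $\gamma=k/m$ and $L(x)=-1/(2-2x)$. The transition then occurs at $k\asymp m^2$.

The proofs compare the Schur and QR decompositions of a bi-invariant matrix. Counting invariant flags for this purpose goes back to Dedieu and Shub [6]. Related comparisons appear in Kieburg and Kösters [14] and Reddy [21]. The use of QR factors for products is due to Newman [20], and the link between Lyapunov exponents and the $S$-transform to Kargin [13]. The integral defining $p_\tau$ has the form of the elliptic term in Selberg's trace formula for the heat kernel. The error function in $\kappa_\tau$ agrees with the density of real eigenvalues found in [3].

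The main new tool is Lemma 1. It controls the non-real eigenvalues of every invertible real bi-invariant matrix, without any estimate for the least singular value of $X-z$.

## 2. Preliminaries

The letter $C$ denotes a positive constant that may change from line to line. For fixed $\delta>0$, an index $d$ is in the *bulk* if $\delta m\le d\le(1-\delta)m$. An event is *very likely* if its complement has probability at most $e^{-m/C}$ for large $n$. Constants may depend on $\delta$ and other fixed parameters.

A matrix with $m$ linearly independent columns factors uniquely as $QR$, where $Q$ is an isometry and $R$ is upper triangular with positive diagonal. We call $R$ its *triangular factor*. We write $B_d$ for the block of $R$ in rows and columns $d,d+1$.

A *chain* is a finite sequence of independent, right-invariant, possibly rectangular matrices of rank at least $m$, whose product $X$ is $m\times m$. Factoring from right to left shows that $X$ is almost surely invertible, with triangular factor
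$$
R=R^{(1)}R^{(2)}\cdots . \tag{2}
$$
The $R^{(i)}$ are independent, and $R^{(i)}$ is distributed as the triangular factor of the first $m$ columns of the $i$th matrix. Diagonal entries and the blocks $B_d^{(i)}$ multiply in (2).

Multiplying $X$ on the left by an independent Haar matrix changes neither $R$ nor the law of the eigenvalues. We may therefore take $X$ to be bi-invariant.

For $B\in GL_2(\mathbb R)$, write its singular values as $r(B)e^{\pm\rho(B)/2}$ with $\rho(B)\ge0$. Let $O$ be Haar in $O(2)$. With probability $1/2$ we have $\det OB>0$, and then $\operatorname{Tr}OB=2r\cosh(\rho/2)\cos\phi$ with $\phi$ uniform. Hence the probability that $OB$ has an eigenvalue $re^{i\theta}$ with argument in $d\theta\subset(0,\pi)$ is
$$
\frac1{2\pi}\,\frac{\sin\theta\,d\theta}{\sqrt{\sin^2\theta+\sinh^2(\rho/2)}} . \tag{3}
$$
The total mass of (3) is $\pi^{-1}\arcsin(1/\cosh(\rho/2))\le e^{-\rho/2}$.

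We use five classical facts.

**Fact 1** (Legendre functions; see [16]). For $s\ge0$, let $\varphi_s(\rho)=P_{-1/2+is}(\cosh\rho)$.

(a) $\int_{O(2)}\varphi_s(\rho(BOB'))\,dO=\varphi_s(\rho(B))\,\varphi_s(\rho(B'))$.

(b) $|\varphi_s(\rho)|\le\varphi_0(\rho)\le e^{-\min(\rho,1)^2/C}$. As $\rho\to0$, uniformly for bounded $s$, we have $\varphi_s(\rho)=1-(s^2+\frac14)\rho^2/4+O(\rho^4)$.

(c) For $0<\theta<\pi$,
$$\frac1{\sqrt{\sin^2\theta+\sinh^2(\rho/2)}}=2\int_0^\infty\frac{\cosh((\pi-2\theta)s)}{\cosh\pi s}\,\varphi_s(\rho)\,ds .$$

Part (c) follows by inserting Mehler's formula $\varphi_s(\rho)=\frac{\sqrt2}{\pi}\int_0^\rho\frac{\cos su\,du}{\sqrt{\cosh\rho-\cosh u}}$ and integrating in $s$ first.

**Fact 2** (see [19]). Let $P$ be a projection of rank $p$ and let $V$ consist of the first $p$ columns of an $n\times n$ Haar matrix. For the triangular factor of $PV$, the variables $R_{dd}^2$ are independent with laws $\mathrm{Beta}(\beta(p-d+1)/2,\beta(n-p)/2)$. Also $\mathbf P(\mathrm{Beta}(u,v)\le\epsilon)\le(e(u+v)\epsilon/u)^u$.

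Let $\mathbf p=(p_1,\dots,p_s)$ be a composition of $m$. Let $Y$ range over the block upper triangular matrices with diagonal blocks $Y_1,\dots,Y_s$ of these sizes. Write $\operatorname{Res}(Y_a,Y_b)=\prod(\lambda-\lambda')$, the product being over the eigenvalues $\lambda$ of $Y_a$ and $\lambda'$ of $Y_b$.

**Fact 3** (Schur and QR Jacobians; see [7, 19]). Let $X$ be real, with a continuous bi-invariant density $w$ compactly supported in $GL_m$. Let $v_{\mathbf p}=\operatorname{vol}O(m)/\prod_a\operatorname{vol}O(p_a)$.

(a) Sum over the $X$-invariant flags of type $\mathbf p$, writing $Y$ for the matrix of $X$ in an adapted orthonormal basis. If $\Phi$ does not depend on the choice of that basis, then
$$\mathbf E\sum\Phi(Y)=v_{\mathbf p}\int\Phi(Y)\prod_{a<b}|\operatorname{Res}(Y_a,Y_b)|\,w(Y)\,dY .$$

(b) If $H$ is an independent Haar element of $\prod_aO(p_a)$, then $HR$ has density
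$$v_{\mathbf p}\prod_a|\det Y_a|^{p_{a+1}+\dots+p_s}\,w(Y).$$

In the complex case the same holds with unitary groups and with both Jacobians squared.

Both parts are instances of the area formula. In lower triangular coordinates $K$ on the flag manifold, the differentials are triangular, with diagonal parts $K_{ba}\mapsto K_{ba}Y_a-Y_bK_{ba}$ and $K_{ba}\mapsto K_{ba}Y_a$ respectively.

Let $F(Y_1,\dots,Y_s)$ be $v_{\mathbf p}$ times the integral of $w$ over the off-diagonal blocks. It depends only on the singular values of each $Y_a$. Refining $\mathbf p$ amounts to repeating this construction inside a block.

The function $F$ is *unchanged when the blocks are permuted together with their sizes*. It suffices to check this for two blocks, and then $\begin{pmatrix}Y_1&N\\0&Y_2\end{pmatrix}$ and $\begin{pmatrix}Y_2^T&N^T\\0&Y_1^T\end{pmatrix}$ have the same singular values.

**Fact 4** ([18, Chapter VII, §3]). Let $Z\in GL_\ell(\mathbb R)$ and let $\mathsf s_\xi$ be the Schur function of a partition $\xi$ with at most $\ell$ parts. Then $\int_{O(\ell)}\mathsf s_\xi(ZO)\,dO$ vanishes unless all parts of $\xi$ are even. In that case it is the normalized zonal polynomial $\int_{O(\ell)}\prod_jR_{jj}(ZO)^{\xi_j}\,dO$.

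Let $\nu$ be a probability measure on $[0,\infty)$ and let $0<y<\nu(0,\infty)$. The $S$-transform is given by
$$
S_\nu(-y)=\frac{1-y}{y}\,u,\qquad\text{where}\quad \int\frac{ut}{1+ut}\,d\nu(t)=y . \tag{4}
$$
With $\eta=ut/(1+ut)$, differentiation gives
$$
\ell_\nu(y):=\frac d{dy}\log S_\nu(-y)=\frac{\operatorname{Var}_\nu\eta}{y(1-y)\int\eta(1-\eta)\,d\nu}. \tag{5}
$$
Both expressions are jointly continuous in $(\nu,y)$.

**Fact 5** (asymptotic freeness and free compression [4, 23]). Suppose that the spectral measure of $T^*T$ tends to $\nu$ and that $d/n\to y\in(0,\nu(0,\infty))$. Let $V$ consist of $d$ columns of a Haar matrix. Then the spectral measure of $V^*T^*TV$ tends in probability to a law $\nu_y$ with $S_{\nu_y}(-x)=S_\nu(-xy)$ for $0<x<1$.

The case of unbounded $T$ follows from the bounded case by cutting off the singular values and using the rank inequality.

## 3. Proofs

We first prove four lemmas about a single almost surely invertible bi-invariant $m\times m$ matrix $X$. Its eigenvalues are ordered by decreasing modulus, and $t_j=\log|\lambda_j|$. Lemma 5 then gives a convergence criterion for chains, which we check for each theorem.

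Lemmas 1–4 concern laws, bounded continuous functions or open events, so they pass to weak limits. In proving them we may assume that $X$ has a density as in Fact 3.

Let $f(re^{i\theta})=g(r)\chi(\theta)$, where $g$ is real and continuous, $|g|\le1$, and $\chi\in C_c^2(0,\pi)$ is real and extended by zero. For $p\ge1$ and $B\in GL_2(\mathbb R)$, put
$$
\psi_p(B)=\frac{g(r(B))}{2\pi}\int_0^\pi\frac{\chi(\theta)\sin p\theta}{\sqrt{\sin^2\theta+\sinh^2(\rho(B)/2)}}\,d\theta .
$$

**Lemma 1.** *Let $X$ be real. There is $C$, depending only on $\chi$, such that for $|t|\le1/C$,*
$$
\mathbf E\exp\Big(t\sum_jf(\lambda_j)\Big)\le e^{Ct^2m}\,\mathbf E\exp\Big(t\sum_{d=1}^{m-1}\psi_1(B_d)\Big).
$$

*Proof of Lemma 1.* **Step 1: an exact expansion.** Ordered $q$-tuples of distinct eigenvalues $z_a=|z_a|e^{i\theta_a}$ in the upper half-plane correspond to invariant flags of type $(2,\dots,2,m-2q)$ whose first $q$ blocks have non-real spectrum. Call the last block $Z$.

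Every resultant is now a squared modulus, so the absolute values in Fact 3(a) can be dropped. Let $x=(z_1,\bar z_1,\dots,z_q,\bar z_q)$ and let $\Delta$ be the Vandermonde determinant. The Jacobian is
$$\frac{\Delta(x)\prod_j\det(x_j-Z)}{\prod_a(\bar z_a-z_a)}.$$
Laplace expansion of the Vandermonde determinant of all $m$ eigenvalues turns this into
$$
\sum_{I}(-1)^{|\xi|}\,\mathsf s_\xi(Z)\sum_\pi\operatorname{sgn}(\pi)\prod_{a=1}^q|z_a|^{u_a+v_a-1}\frac{\sin((v_a-u_a)\theta_a)}{\sin\theta_a}. \tag{6}
$$
Here $I\subset\{0,\dots,m-1\}$ has $2q$ elements, and $\pi$ splits $I$ into an ordered list of pairs $u_a<v_a$. If $e_1>\dots>e_\ell$ are the elements outside $I$, then $\xi_j=e_j-(\ell-j)$. This is the number of elements of $I$ below $e_j$.

Call a set $\{i,i+1\}$ a *domino*. All $\xi_j$ are even exactly when $I$ is a disjoint union of dominoes. By Fact 4, only such sets survive integration in $Z$. For them, Fact 4 and Fact 3(b) give
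$$
\int\mathsf s_\xi(Z)F(Y_1,\dots,Y_q,Z)\,dZ=\int\prod_j|y_j|^{e_j}F(Y_1,\dots,Y_q,y_1,\dots,y_\ell)\,dy=:F^I(Y).
$$
The function $F^I$ is symmetric in $Y_1,\dots,Y_q$. Reordering the blocks of $F$ and applying Fact 3(b) gives the following property.

(∗) If $I=\bigsqcup_a\{i_a,i_a+1\}$, then under $\prod_a|\det Y_a|^{i_a}F^I(Y)\,dY$ the singular values of the $Y_a$ have the joint law of those of the blocks $B_{m-1-i_a}$.

Average each $Y_a$ over left multiplication by $O(2)$, use (3), and sum over $q$ with weight $t^q/q!$. We obtain
$$
\mathbf E\prod_j(1+tf(\lambda_j))=\sum_{I,\pi}\operatorname{sgn}(\pi)\int\prod_a t\psi_{v_a-u_a}(Y_a)\,|\det Y_a|^{(u_a+v_a-1)/2}\,F^I(Y)\,dY. \tag{7}
$$
Now $I$ runs over all disjoint unions of dominoes and $\pi$ over the unordered pairings of $I$.

**Step 2: summing the expansion.** Two integrations by parts give $|t\psi_p|\le\epsilon p^{-2}$ with $\epsilon=C|t|$. Assume $\epsilon\le1/30$.

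Each $I$ has a unique tiling by dominoes. Remove the tiles that are also pairs of $\pi$, and call what remains $(J,\pi')$. Then $\operatorname{sgn}\pi'=\operatorname{sgn}\pi$.

Fix $(J,\pi')$, with $J=\bigsqcup_{a\le q}\{i_a,i_a+1\}$. Sum over the removed tiles and integrate out their variables. The result is a term as in (7), with $\pi'$ in place of $\pi$ and a symmetric function $G_J$ of the singular values in place of $F^I$. By (∗), for every bounded function $\Psi$ of the singular values,
$$
\int\Psi(Y)\prod_a|\det Y_a|^{i_a}G_J(Y)\,dY=\mathbf E\big[\Psi\big((B_{m-1-i_a})_a\big)\,Z_J\big]. \tag{8}
$$
Here $Z_J=\sum\prod b_i$, summed over families of disjoint dominoes $\{i,i+1\}$. The weight is $b_i=t\psi_1(B_{m-1-i})$ if the domino misses $J$, and $b_i=0$ otherwise.

The corresponding sums over dominoes with index at most $i$ obey $Z^{(i)}=Z^{(i-1)}+b_iZ^{(i-2)}$. By induction,
$$|Z^{(i)}/Z^{(i-1)}-1-b_i|\le4\epsilon^2.$$
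At most $3q$ dominoes meet $J$, so
$$
0<Z_J\le 2^q\,e^{4\epsilon^2m}\exp\Big(t\sum_d\psi_1(B_d)\Big). \tag{9}
$$
In particular, $G_J\ge0$ by (8).

The vector $((u_a+v_a-1)/2)_a$ is majorized by $(i_a)_a$. Indeed, the totals agree, and the sum of any $j$ pairs is at most the sum of the $2j$ largest elements of $J$. Since $G_J$ is symmetric and non-negative, Muirhead's inequality and (8) bound the absolute value of the term $(J,\pi')$ by
$$\mathbf EZ_J\prod_a\epsilon(v_a-u_a)^{-2}.$$

By (9), it remains to sum $\prod_a2\epsilon(v_a-u_a)^{-2}$ over all $(J,\pi')$. The tiles of $J$ and the pairs of $\pi'$ form disjoint alternating cycles, each with at least two pairs. In tracing a cycle, the choice of the next partner has total weight at most $2\epsilon\pi^2/3<7\epsilon$, and there are two choices for its tile. The cycles through a given point thus have total weight at most $\sum_{j\ge2}(14\epsilon)^j\le C\epsilon^2$. So the sum over all families of cycles is at most $e^{C\epsilon^2m}$.

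Finally, $1+tf\ge e^{tf-Ct^2}$, and the lemma follows. ∎

Lemma 1 gives no information on the real axis. The next two lemmas supply it when the moduli are widely spread.

**Lemma 2.** *Let $X$ be real and $m\ge2$. There is an absolute constant $C$ such that, with probability at least $1-e^{-m}$,*
$$\max_j\Big|\sum_{d\le j}(t_d-\log R_{dd})\Big|\le Cm\log m .$$

*Proof of Lemma 2.* Both partial sums are at most $\Sigma_j=\sum_{d\le j}\log s_d(X)$. Let $\mathcal E$ be the event that $\sum_{d\le j}\log R_{dd}<\Sigma_j-u$ for some $j$.

By the Cauchy–Binet formula, $R_{11}\cdots R_{jj}\ge e^{\Sigma_j}|\det O_j|$, where $O_j$ is the $j\times j$ truncation of the Haar matrix of right singular vectors. Fact 2 gives $\mathbf E|\det O_j|^{-1/2}\le(Cm)^m$. Hence
$$\mathbf P(\mathcal E)\le m(Cm)^me^{-u/2}.$$

Consider the invariant flag that lists the real eigenvalues and the conjugate pairs by decreasing modulus. Its type has parts $1$ and $2$, so there are at most $2^m$ possible types. Expand the Vandermonde determinant along its blocks, as in (6). The bound $|\sin p\theta/\sin\theta|\le m$ and the rearrangement inequality give
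$$
\prod_{a<b}|\operatorname{Res}(Y_a,Y_b)|\le m!\,m^m\prod_a|\det Y_a|^{p_{a+1}+\dots+p_s}.
$$
By Fact 3, on each type the law of this sorted form is at most $m!\,m^m$ times the law of $HR$.

Suppose that all $2\times2$ blocks of $HR$ have non-real spectrum, and that the sum of its first $j$ logarithmic moduli is below $\Sigma_j-2u$. Since $R_{jj}\le r(B_j)e^{\rho(B_j)/2}$, either $\mathcal E$ holds or some block has $\rho>2u$ and non-real spectrum. By (3), the latter has probability at most $me^{-u}$. Therefore
$$\mathbf P\Big(\sum_{d\le j}t_d<\Sigma_j-2u\text{ for some }j\Big)\le2^mm!\,m^m\big(\mathbf P(\mathcal E)+me^{-u}\big).$$
Take $u=Cm\log m$. ∎

**Lemma 3.** *Let $X$ be real, $b>0$, $0<\delta<1/4$ and $H=5\lceil m^{3/4}\rceil$. Let $\mathcal S$ be the event that $t_j-t_{j+H}>bH$ for all bulk $j$. For $m\ge m_0(b,\delta)$ and continuous $g$ with $|g|\le1$,*
$$\mathbf P\Big(\mathcal S,\ \Big|\sum_jg(|\lambda_j|)\cos\arg\lambda_j\Big|>4\delta m\Big)\le e^{-m^{1/5}} .$$

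*Proof of Lemma 3.* Use the sorted flag again. Condition on its type and on the spectrum of each block up to sign. These data determine $\mathcal S$, which we assume holds.

Since $F$ is invariant under $Y_a\mapsto-Y_a$, the signs have conditional law proportional to
$$\prod_{a<a'}|\operatorname{Res}(\varepsilon_aY_a,\varepsilon_{a'}Y_{a'})|\ \propto\ \exp\Big(\sum_{a<a'}J_{aa'}\varepsilon_a\varepsilon_{a'}\Big).$$
A pair of eigenvalues $\lambda_i,\lambda_j$ contributes at most $\omega(|t_i-t_j|)$ to $|J_{aa'}|$, where $\omega(v)=\log\coth(v/2)$. The function $\omega$ is decreasing, it decays exponentially, and $\sqrt\omega$ is integrable.

Put $j_l=\lceil\delta m\rceil+3Hl$ for $1\le l\le N$, where $N$ is maximal with $j_N+H\le(1-\delta)m$. The interval $[t_{j_l+H},t_{j_l}]$ has length at least $bH$, and all but $3H+1$ of the $t_j$ are at distance at least $bH$ from it. By averaging, it contains a point $y_l$ with
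$$\sum_j\sqrt{\omega(|y_l-t_j|)}\le C.$$
If $t_i>y_l>t_j$, then $\omega(t_i-t_j)\le\sqrt{\omega(t_i-y_l)\,\omega(y_l-t_j)}$. So the total interaction across $y_l$ is at most $C$.

The points $y_l$ divide the spectrum into groups numbered $0,\dots,N$. The two outer groups together contain at most $3\delta m$ eigenvalues, and each other group contains at most $4H$. The total interaction between non-adjacent groups is at most $m^2\omega(bH)\le1$.

Condition also on the relative signs within each group. The law of the remaining group signs $\sigma_l$ is at most $e^2$ times a probability law proportional to $\exp(\sum_lJ_l\sigma_{l-1}\sigma_l)$, with $|J_l|\le C$. Under the latter, $\sigma_0$ is uniform, and it and the products $\sigma_{l-1}\sigma_l$ are independent. These products have means bounded by $\tanh C<1$ in modulus.

The contribution of the inner groups is a combination of the $\sigma_l$ with coefficients at most $4H$ in modulus. Revealing the independent variables in order writes it as a centred martingale with at most $m/H$ increments, each at most $CH$. By Azuma's inequality, its modulus exceeds $\delta m$ with probability at most $2e^{-m/(CH)}$. ∎

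The complex case is simpler. The first assertion below is the bi-invariant form of Kostlan's theorem [15]; compare [14].

**Lemma 4.** *Let $X$ be complex. Then the multisets $\{|\lambda_j|\}$ and $\{R_{jj}\}$ have the same law. Moreover, for continuous real $g$ with $|g|\le1$, integers $p\ge1$, real $\theta_0$ and $|t|\le1/2$,*
$$\mathbf E\exp\Big(t\sum_jg(|\lambda_j|)\cos(p\arg\lambda_j-\theta_0)\Big)\le e^{2t^2m}.$$

*Proof of Lemma 4.* The randomly ordered eigenvalues $z_a=r_ae^{i\theta_a}$ have density $|\Delta(z)|^2F(z)/m!$. The angular average of $|\Delta|^2$ is $D=\sum_\sigma\prod_ar_a^{2\sigma(a)}$, summed over bijections $\sigma$ onto $\{0,\dots,m-1\}$. The symmetry of $F$ and Fact 3(b) give the first assertion.

Next expand $|\Delta|^2\prod_a(1+tg(r_a)\cos(p\theta_a-\theta_0))$ as a sum over pairs $(\sigma,\pi\sigma)$, and average over the angles. A term survives only if $\pi(u)-u\in\{0,\pm p\}$ for all $u$. So $\pi$ is a product of, say, $q$ disjoint transpositions $(u,u+p)$. By Cauchy–Schwarz, the sum over $\sigma$ is then at most $(t^2/4)^qD$ in modulus.

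The conditional expectation of the product, given the moduli, is therefore at most $(1+t^2/4)^m$. Now use $1+v\ge e^{v-v^2}$ for $|v|\le1/2$. ∎

For a chain, put $\Gamma_d=\mathbf E\log R_{dd}$. In the real case also put
$$\rho_{d,i}=\rho(B_d^{(i)}),\qquad \zeta_{d,i}=\tfrac14\min(\rho_{d,i},1)^2.$$

**Lemma 5.** *Let $X$ be the product of a chain, with $n=O(m)$. Let $\gamma\ge1$, and let $L\in C^1(0,1)$ satisfy either $L'\equiv0$ or $L'<0$ everywhere. Suppose that for each $\delta$, uniformly over bulk $d$,*
$$
\frac{\Gamma_d-a}{\gamma}=L(d/m)+o(1),\qquad \log\mathbf Ee^{u(\log R_{dd}-\Gamma_d)}\le\frac{Cu^2\gamma}m\quad(|u|\le m/C). \tag{H1}
$$
*Then $\mu_X^{a,\gamma}\to\mu_{L,0}$ almost surely in the complex case.*

*In the real case suppose in addition that $\gamma/m\to c$, that $L$ is not constant if $c=\infty$, and that uniformly over bulk $d$,*
$$
\sum_i\mathbf E\zeta_{d,i}=\frac\gamma m\big(|L'(d/m)|+o(1)\big),\qquad\sum_i\mathbf E\big[\zeta_{d,i}^2e^{m\zeta_{d,i}/C}\big]\le\frac{C\gamma}{m^2}. \tag{H2}
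$$
*Then $\mu_X^{a,\gamma}\to\mu_{L,c}$ almost surely.*

*Proof of Lemma 5.* By (H1) and Chernoff's bound, for each $\epsilon>0$ it is very likely that
$$
|(\log R_{dd}-a)/\gamma-L(d/m)|\le\epsilon\quad\text{for all bulk }d. \tag{10}
$$
In the complex case, Lemma 4 now gives the radial limit and the vanishing of all non-zero angular Fourier modes, with exponentially small error probabilities. The Borel–Cantelli lemma completes that case. From now on $X$ is real and $\tau(x)=c|L'(x)|$.

**Step 1: the blocks.** We claim that for each $\epsilon>0$ it is very likely that, for all bulk $d$,
$$
\sup_{0\le s\le1/\epsilon}\Big|\prod_i\varphi_s(\rho_{d,i})-e^{-\tau(d/m)(s^2+1/4)}\Big|\le\epsilon . \tag{11}
$$
Apply $\log\mathbf Ee^{v(\zeta-\mathbf E\zeta)}\le v^2\mathbf E[\zeta^2e^{|v|\zeta}]$ with $v=\pm um$. For $\epsilon'>0$ and small fixed $u>0$, (H2) gives
$$\mathbf P\Big(\Big|\sum_i(\zeta_{d,i}-\mathbf E\zeta_{d,i})\Big|>\epsilon'(1+\gamma/m)\Big)\le2e^{-u\epsilon'(m+\gamma)+Cu^2\gamma}\le 2e^{-u\epsilon' m}.$$
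If $c=\infty$, it is thus very likely that $\sum_i\zeta_{d,i}$ exceeds any fixed number. The inequality in Fact 1(b) then gives (11).

If $c<\infty$, (H2) and Markov's inequality also make $\max_i\zeta_{d,i}\le\epsilon'$ very likely. The expansion in Fact 1(b) then gives (11), once $\epsilon'$ is small.

**Step 2: away from the real axis.** Take $g(r)=G((\log r-a)/\gamma)$, where $G$ is Lipschitz and $|G|\le1$. By Fact 1(c),
$$\psi_1(B)=g(r(B))\int_0^\infty\hat\chi(s)\varphi_s(\rho(B))\,ds,\qquad \hat\chi(s)=\frac1\pi\int_0^\pi\chi(\theta)\sin\theta\,\frac{\cosh((\pi-2\theta)s)}{\cosh\pi s}\,d\theta .$$
The function $\hat\chi$ is integrable. By (10), for bulk $d$ we may replace $g(r(B_d))$ by $G(L(d/m))$ with a small error.

Fix a parity of $d$, and condition on the singular values of all $B_d^{(i)}$ of that parity. The law of $R^{(i)T}R^{(i)}$ is invariant under conjugation by block diagonal orthogonal matrices, and these conjugate each $B_d^{(i)T}B_d^{(i)}$ separately. So these Gram matrices are conditionally independent and rotation invariant.

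It follows that the $\rho(B_d)$ are conditionally independent. By Fact 1(a), the conditional mean of $\varphi_s(\rho(B_d))$ is $\prod_i\varphi_s(\rho_{d,i})$. Apply Hoeffding's inequality and (11) to each parity, and take $\delta$ small. For each $\epsilon>0$ there is then $c_1>0$ such that, for large $n$,
$$
\mathbf P\Big(\Big|\sum_d\psi_1(B_d)-m\mathcal I\Big|>\epsilon m\Big)\le e^{-c_1m},\qquad\mathcal I=\int G\otimes\chi\,d\mu_{L,c}.
$$
For sufficiently small fixed $t$ of either sign, Lemma 1 yields
$$\mathbf Ee^{t(\sum_jf(\lambda_j)-m\mathcal I)}\le e^{Ct^2m}\big(e^{|t|\epsilon m}+e^{C|t|m-c_1m}\big)\le2e^{2|t|\epsilon m}.$$
So $|\sum_jf(\lambda_j)-m\mathcal I|\le3\epsilon m$ is very likely.

By Borel–Cantelli and symmetry under conjugation, $\mu_X^{a,\gamma}\to\mu_{L,c}$ vaguely on $\{\theta\ne0,\pi\}$, almost surely. If $\tau\equiv0$, this set has full $\mu_{L,c}$-mass, and the proof is complete.

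**Step 3: the real axis.** In the remaining case $L'<0$ and $\gamma\ge m/C$. We have
$$\frac1{2\pi}\int_0^{2\pi}\log(e^\rho\cos^2\phi+e^{-\rho}\sin^2\phi)\,d\phi=2\log\cosh(\rho/2).$$
Rotation invariance of the Gram matrices and (H2) therefore give, for bulk $d$,
$$
\Gamma_d-\Gamma_{d+1}=2\sum_i\mathbf E\log\cosh(\rho_{d,i}/2)\ge\frac12\sum_i\mathbf E\zeta_{d,i}\ge\frac\gamma{Cm}. \tag{12}
$$
By (H1) with $u=\pm1$, we have $|\log R_{dd}-\Gamma_d|\le\gamma m^{-1/2}$ for all bulk $d$, except with probability $e^{-\sqrt m/C}$.

Let $h=\lceil m^{3/4}\rceil$. Use these bounds with $\delta/2$ in place of $\delta$, together with Lemma 2. Except on events of summable probability, every bulk $j$ satisfies
$$t_j\ge\frac1h\sum_{d=j+1}^{j+h}t_d\ge\Gamma_{j+h}-\gamma m^{-1/2}-Cm^{1/4}\log m\ge\Gamma_{j+2h}.$$
In the same way, $t_j\le\Gamma_{j-2h}$. By (H1), the radial marginal of $\mu_X^{a,\gamma}$ thus converges to that of $\mu_{L,c}$. In particular the measures are tight.

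These bounds and (12) also give $t_j-t_{j+5h}\ge\Gamma_{j+2h}-\Gamma_{j+3h}\ge h/C$. So Lemma 3 applies for every $\delta$, and almost surely
$$\int G\otimes\cos\,d\mu_X^{a,\gamma}\to0.$$

Every limit point now agrees with $\mu_{L,c}$ off $\{\theta=0,\pi\}$, has the same radial marginal, and has the same integrals of $G\otimes\cos$. The last two properties determine the sum and the difference of its parts on $\{\theta=0\}$ and $\{\theta=\pi\}$. Hence it equals $\mu_{L,c}$. ∎

We can now prove the main results.

*Proof of Theorem 1.* After a cyclic permutation, $T_1$ has rank $m$. Write $T_1=JT_1'$, where $J$ is an $n\times m$ isometry. The non-zero eigenvalues of $X$ are the eigenvalues of
$$(T_1'U_1)(T_2U_2)\cdots(T_kU_kJ).$$
This is the product of a chain, and $R^{(i)}$ is distributed as the triangular factor of the first $m$ columns of $T_iU_i$. We check Lemma 5 with $a=0$ and $\gamma=k$.

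**Regularity of $L$.** Let $\nu_i$ be the spectral measure of $T_i^*T_i$, and let $x$ range over a compact subset of $(0,1)$. By (1), the pairs $(\nu_i,xm/n)$ are relatively compact, and every limit $(\nu,y)$ has $0<y<\nu(0,\infty)$.

Thus the functions $x\mapsto\ell_{\nu_i}(xm/n)$ are bounded and equicontinuous, and $u$ in (4) stays in a compact subset of $(0,\infty)$. By (5), each of these functions is comparable to $\operatorname{Var}_{\nu_i}(t/(1+t))$, which does not depend on $x$. It follows that $L\in C^1$, that $L'\equiv0$ or $L'<0$ everywhere, and that locally uniformly
$$
\frac{m}{2nk}\sum_i\ell_{\nu_i}(xm/n)\to|L'(x)|. \tag{13}
$$
The convergence in (1) is also locally uniform.

**One factor.** Fix $T=T_i$ and a bulk index $d$, and put $\nu=\nu_i$ and $y=d/n$. All estimates below are uniform in $i$ and $d$. Let $V$ consist of $d$ Haar columns, and put
$$M=V^*T^*TV,\qquad W=M^{-1}.$$
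The law of $W$ is invariant under conjugation. For this factor $R_{dd}^{-2}=W_{dd}$, and in the real case the last $2\times2$ block of $W$ is $(B_{d-1}^TB_{d-1})^{-1}$. We claim that for $v\ge C$,
$$
\mathbf P(\|W\|>v)+\mathbf P(W_{dd}<1/v)\le(C/v)^{m/C}. \tag{14}
$$

By (1), $T^*T\ge P/C$ for a projection $P$ of rank at least $(1-\delta/2)m$. Fact 2 gives $\mathbf P(W_{dd}>v/2)\le(C/v)^{m/C}$. Given the spectrum of $W$, the event $W_{dd}\ge\|W\|/2$ has probability at least $C^{-n}$. This bounds the first term in (14).

By (1) and interlacing, $W$ has at least $\delta m/2$ eigenvalues above $1/C$. The Beta bound in Fact 2 then handles the second term.

Choose a constant $C_1$ so that $\|W\|\le C_1$ is very likely. Put $W'=\min(W,C_1)$, defined by functional calculus, and $q_j=d^{-1}\operatorname{Tr}W'^j$ for $j=1,2$.

The spectrum of $M$ depends only on the range of $V$, which is the span of $d$ independent Gaussian vectors. By interlacing, changing one vector changes $q_j$ by at most $C/m$. McDiarmid's inequality gives
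$$\mathbf P(|q_j-\mathbf Eq_j|>v)\le2e^{-mv^2/C}.$$
Given the spectrum, apply concentration on the sphere and polarization to the entries of $W'$. With $\bar q=\mathbf Eq_1\in[1/C,C]$, we get
$$
\mathbf P(|W'_{jl}-\bar q\,\delta_{jl}|>v)\le Ce^{-mv^2/C}. \tag{15}
$$

To identify the means, pass to any subsequence along which $(\nu,y)$ converges, and apply Fact 5. The limiting law $\nu_y$ is supported in $[1/C_1,\infty)$. Let $Q_j=\int t^{-j}d\nu_y$. Letting $u\to\infty$ in (4) gives
$$S_{\nu_y}(-x)=Q_1\Big(1-\big(Q_2/Q_1^2-1\big)(1-x)+O((1-x)^2)\Big).$$
Compare this with $S_\nu(-xy)$. Since the subsequence was arbitrary,
$$
\bar q=S_\nu(-y)+o(1),\qquad \mathbf E(q_2-q_1^2)=\bar q^{\,2}\,y\,\ell_\nu(y)+o(1). \tag{16}
$$

**Condition (H1).** Using (15) for bounded $v$ and (14) for large $v$,
$$\mathbf P(|\log(W_{dd}/\bar q)|>v)\le Ce^{-m\min(v,v^2)/C}.$$
Integrating this tail bound shows that $\log R_{dd}^{(i)}$ has mean $-\frac12\log S_i(-d/n)+o(1)$. It also shows that its centred logarithmic moment generating function is at most $Cu^2/m$ for $|u|\le m/C$. Summing over $i$ proves (H1).

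**Condition (H2).** Label the last two coordinates $1,2$. The value $\rho=\rho_{d-1,i}$ satisfies
$$\tanh^2\rho=\frac{(W_{11}-W_{22})^2+4W_{12}^2}{(W_{11}+W_{22})^2}.$$
By (15), $\mathbf P(\zeta_{d-1,i}>v)\le Ce^{-mv/C}$. This gives the second part of (H2).

Orthogonal invariance gives
$$\mathbf E\big[(W'_{11}-W'_{22})^2+4W_{12}'^2\big]=\frac{8d}{(d-1)(d+2)}\,\mathbf E(q_2-q_1^2).$$
Except with probability $Ce^{-\sqrt m/C}$, we have $W=W'$ and these entries are within $m^{-1/4}$ of $\bar q\,\delta_{jl}$. Hence, by (16),
$$\mathbf E\zeta_{d-1,i}=\frac{\mathbf E(q_2-q_1^2)}{2d\,\bar q^{\,2}}+o(1/m)=\frac{\ell_{\nu_i}(d/n)}{2n}+o(1/m).$$
Together with (13), this proves the first part of (H2). Lemma 5 completes the proof. ∎

*Proof of Theorem 2.* We have
$$\Lambda'(x)=-\frac m2\sum_i\int_{n_i}^{N_i}\frac{dy}{(y-xm)^2}.$$
Since $n_i\ge m$, this gives
$$|\Lambda'(0)|\le|\Lambda'(x)|\le\frac{|\Lambda'(0)|}{(1-x)^2},\qquad|\Lambda''(x)|\le\frac{2|\Lambda'(x)|}{1-x}.$$
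Thus $L\in C^1$, $\Lambda'/\gamma\to L'$ locally uniformly, and $L'\equiv0$ or $L'<0$ everywhere. These bounds also justify the remark on subsequences after the theorem.

Let $D_N$ consist of the first $N-1$ rows of an $N\times N$ Haar matrix, and let $J_i$ consist of the first $n_{i+1}$ columns of an $N_i\times N_i$ Haar matrix. With independent factors,
$$A_i\overset{d}=D_{n_i+1}D_{n_i+2}\cdots D_{N_i}J_i .$$
We apply Lemma 5 to the resulting longer chain. The matrices $J_i$ have triangular factor $I$. Below, $\sum_N$ runs over all factors $D_N$, with multiplicity. For bulk $d$,
$$
\frac12\sum_N\frac1{(N-d)^2}=(1+o(1))\frac{|\Lambda'(d/m)|}m\le\frac{C\gamma}m. \tag{17}
$$

For $D_N$, Fact 2 gives $R_{dd}^2\sim\mathrm{Beta}(\beta(N-d)/2,\beta/2)$. Therefore
$$\mathbf E\log R_{dd}=\frac12\log\frac{N-1-d}{N-d}+O((N-d)^{-2}).$$
For $|u|\le\delta m/4$, the second derivative of $\log\mathbf ER_{dd}^u$ is a difference of trigamma values of size $O((N-d)^{-2})$. The logarithms above telescope to $\Lambda(d/m)$, so (17) gives (H1).

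In the real case, the first $m$ columns of $D_N$ have Gram matrix $I-vv^T$, where $v$ consists of $m$ coordinates of a uniform unit vector in $\mathbb R^N$. The matrix $B_d^TB_d$ is a block of a Schur complement of this, so it is the identity minus a matrix of rank one. Hence
$$e^{-2\rho(B_d)}=\det(B_d^TB_d)=\frac{1-v_1^2-\dots-v_{d+1}^2}{1-v_1^2-\dots-v_{d-1}^2}\sim\mathrm{Beta}\Big(\frac{N-d-1}2,1\Big).$$
So $\rho(B_d)$ is exponential with rate $N-d-1\ge\delta m$. It follows that
$$\mathbf E\zeta=\frac{1+o(1)}{2(N-d)^2},\qquad \mathbf E\big[\zeta^2e^{m\zeta/C}\big]\le \frac{C}{(N-d)^4}.$$
Now (17) gives (H2), and Lemma 5 applies. ∎

*Proof of Corollary 3.* Apply Theorem 2 with $a=0$ and $\gamma=k$. Then
$$e^{2L(x)}=\frac{1-x}{\alpha-x},\qquad |L'(x)|=\frac{\alpha-1}{2(1-x)(\alpha-x)}.$$
Substituting $U=1-x$ gives the stated law. ∎
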